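# On a short derivation of the Anti-Wishart distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take $N$ independent random vectors in $\mathbb R^M$, each with its own spherically symmetric law and no atom at the origin. Yu and Zhang expressed the joint distribution of their inner products through determinants and, when $N>M$, delta functions of determinants. We derive their formulas for all $M$ and $N$, with normalization, by adding one vector at a time. Each vector after the $M$th costs one linear change of variables, and the Yu–Zhang formula is the product of the resulting factors taken in a suitable order. The argument needs no Fourier transform, no Jacobian of a matrix factorization, no identity between products of minors and no sum over signs. It also corrects a misprinted exponent, and gives the formula of Janik and Nowak for real vectors as another special case.

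## I. Introduction

Matrices of inner products occur as sample covariances in statistics, as couplings in random magnets, and as tables of overlaps in models of knowledge networks [1,2]. Their distribution depends sharply on whether the vectors outnumber the dimensions. If they do, some matrix elements are functions of the others, and the distribution is singular.

Let $x_1,\dots,x_N$ be random vectors in $\mathbb R^M$, with $M,N\ge1$, and put

$$Y_{ij}=x_i\cdot x_j .$$

We assume that the joint density of the vectors is

$$\prod_{i=1}^N f_i(x_i\cdot x_i). \tag{1}$$

The $f_i$ may all be different. They may also be measures on $(0,\infty)$, so that vectors of fixed nonzero length are included. We seek the distribution $P(Y)$ with respect to $dY=\prod_{i\le j}dY_{ij}$.

For Gaussian vectors and $N\le M$ the answer is Wishart's [3]. Yu and Zhang [1] treated the class (1), both for $N\le M$ and in the "Anti-Wishart" case $N>M$. They integrate over polar angles with the help of two determinant identities, and then merge $2^{N-M+1}$ products of delta functions into one.

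Janik and Nowak [4] found a formula with different constraints, for Gaussian vectors and up to a constant. They obtain a recursion from a matrix Fourier integral and solve it with a Sylvester-type determinant identity. In statistics, the singular case has been reached through Jacobians of matrix factorizations [5,6]. Srivastava [7] gives the density of the functionally independent elements, for non-Gaussian laws as well. A further derivation is in [8], which we have not been able to consult.

The derivation below rests on one observation. Once $M$ independent vectors are present, the inner products of a new vector with them are *linear* coordinates for it. Each of its other inner products solves a *linear* equation, and all these equations have the same slope. The contribution of the new vector can therefore be written down at once. The basis may change from one vector to the next, and a suitable choice produces the Yu–Zhang constraints directly, so no conversion between systems of delta functions is needed.

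Several ingredients are old. Our treatment of the first $M$ vectors, Lemma 1, is the classical geometric step towards Wishart's density, and we claim nothing new for it. See [9] for a catalogue of early proofs, [10] for an inductive proof, and [11, Sec. 2] for the same orthogonal decomposition. Gram determinant constraints are familiar from particle kinematics [12], and [4] points out that a bordered minor is linear in its corner element. Our contribution is to use this linearity, with a moving basis, to compute the singular measure itself.

Section II fixes the notation and states two lemmas. Section III multiplies the factors they supply. The results are Eq. (6) for $N\le M$ and Eq. (9) for $N>M$. The lemmas are proved in the Appendix.

## II. Two Lemmas

Write $[k]=\{1,\dots,k\}$. For a set $S$ of indices, let $Y_S$ be the corresponding principal block of the symmetric matrix $Y$, and let $\Delta_S=\det Y_S$, with $\Delta_\emptyset=1$. For $j,k\notin S$, define the bordered minor

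$$\Delta_S(j,k)=\det\begin{pmatrix}Y_S&(Y_{ik})_{i\in S}\\ (Y_{ji})_{i\in S}&Y_{jk}\end{pmatrix}.$$

It is symmetric in $j$ and $k$, and $\Delta_S(k,k)=\Delta_{S\cup\{k\}}$.

Reference [1] writes this minor using a composite index $\langle j+k\rangle$, whose row and column are the sums of those of $j$ and $k$. Linearity of the determinant in the last row and in the last column gives the translation

$$\tfrac12\left[\Delta_{S,\langle j+k\rangle}-\Delta_{S,j}-\Delta_{S,k}\right]=\Delta_S(j,k). \tag{2}$$

Let $K_d=2\pi^{d/2}/\Gamma(d/2)$ be the area of the unit sphere in $\mathbb R^d$, so that $K_1=2$. The only rule for delta functions that we need is that, for $a>0$,

$$a\,\delta(ay-c)\,dy\quad\text{is the unit mass at } y=c/a. \tag{3}$$

In both lemmas $x_1,\dots,x_{k-1}$ are held fixed. We write the image of Lebesgue measure $dx_k$ under the map $x_k\mapsto(Y_{1k},\dots,Y_{kk})$ as $W_k\,dY_{1k}\cdots dY_{kk}$.

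**Lemma 1.** *If $k\le M$ and $x_1,\dots,x_{k-1}$ are linearly independent, then*

$$W_k=\frac{K_{M-k+1}}2\;\frac{\Delta_{[k]}^{(M-k-1)/2}}{\Delta_{[k-1]}^{(M-k)/2}}$$

*where $Y_{[k]}$ is positive definite, and $W_k=0$ elsewhere.*

**Lemma 2.** *If $k>M$ and the vectors $x_i$, $i\in S\subset[k-1]$, form a basis of $\mathbb R^M$, then*

$$W_k=\Delta_S^{\,k-M-1/2}\prod_{j\in[k]\setminus S}\delta\big(\Delta_S(j,k)\big).$$

## III. Derivation

Let $\mu$ be the image of Lebesgue measure $dx_1\cdots dx_N$ under the map $(x_i)\mapsto Y$. Suppose first that the $f_i$ are functions. The weight (1) depends only on $Y$, so

$$P(Y)\,dY=\Big[\prod_{i=1}^N f_i(Y_{ii})\Big]\,\mu(dY). \tag{4}$$

For each $k>M$ choose any $M$-element set $S_k\subset[k-1]$ to serve as $S$ in Lemma 2, and put $W_k=0$ where $Y_{S_k}$ is not positive definite. The independence hypotheses of the lemmas then fail only on a Lebesgue null set of vectors.

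Integrate a nonnegative Borel function of $Y$ over $x_N$ first, using Tonelli's theorem. By the lemmas, the result depends on the other vectors only through $Y_{[N-1]}$. We may therefore repeat the step for $x_{N-1},\dots,x_1$, and obtain

$$\mu(dY)=W_1W_2\cdots W_N\,dY. \tag{5}$$

For $N\le M$, the denominator of $W_k$ cancels the numerator of $W_{k-1}$. This leaves

$$\boxed{\;P(Y)=\Big[\prod_{i=1}^N\frac{K_{M-i+1}\,f_i(Y_{ii})}2\Big]\,(\det Y)^{(M-N-1)/2}\;} \tag{6}$$

for positive definite $Y$, and zero elsewhere. This is the extension of Wishart's formula in [1, Eq. (21)].

For $N>M$, the first $M$ factors give $C_M\,\Delta_{[M]}^{-1/2}$, where $C_M=\prod_{d=1}^M(K_d/2)$. Hence

$$P(Y)=C_M\Big[\prod_{i=1}^Nf_i(Y_{ii})\Big]\,\Delta_{[M]}^{-1/2}\prod_{k=M+1}^N\Big[\Delta_{S_k}^{\,k-M-1/2}\prod_{j\in[k]\setminus S_k}\delta\big(\Delta_{S_k}(j,k)\big)\Big] \tag{7}$$

on the open set where all the $Y_{S_k}$ are positive definite, and zero elsewhere. Note that $S_{M+1}=[M]$.

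The product of delta functions in (7) is unambiguous. Ordered by columns, the constraints form a triangular system in the elements $Y_{jk}$ that they determine, with positive diagonal entries $\Delta_{S_k}$. They can therefore replace those elements as coordinates. Applying (3) successively agrees with the usual definition of the product by this change of coordinates.

To reach the formula of Yu and Zhang, put $T_j=\{1,\dots,M-1,j\}$ and introduce the vectors in the order

$$x_1,\dots,x_{M-1},\quad x_N,\ x_{N-1},\dots,x_M .$$

The first $M$ of them contribute $C_M\,\Delta_{T_N}^{-1/2}$. For $M\le j\le N-1$, the vector $x_j$ comes in position $M+N-j$, and we take $T_{j+1}$ as its basis. Its predecessors outside this basis are $x_{j+2},\dots,x_N$. By Lemma 2 it contributes

$$\Delta_{T_{j+1}}^{\,N-j-1/2}\;\delta\big(\Delta_{T_{j+1}}(j,j)\big)\prod_{k=j+2}^N\delta\big(\Delta_{T_{j+1}}(j,k)\big). \tag{8}$$

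The power for $j=N-1$ cancels $\Delta_{T_N}^{-1/2}$. Shifting the index by one in the remaining powers, we arrive at

$$\boxed{\;\begin{aligned}P(Y)={}&\Big[\prod_{i=1}^Nf_i(Y_{ii})\Big]\Big[\prod_{d=1}^M\frac{K_d}2\Big]\prod_{j=M+1}^{N-1}\Delta_{1,\dots,M-1,j}^{\,N-j+1/2}\\ &\times\prod_{j=M}^{N-1}\delta\big(\Delta_{1,\dots,M-1,j,j+1}\big)\;\prod_{j=M}^{N-2}\prod_{k=j+2}^N\delta\big(\Delta_{1,\dots,M-1,j+1}(j,k)\big)\end{aligned}\;} \tag{9}$$

on the set where $Y_{T_{M+1}},\dots,Y_{T_N}$ are positive definite, and zero elsewhere. In view of (2), this is the main result of [1], Eq. (46), with its domain made explicit and one exponent corrected as explained below.

It remains to allow the $f_i$ to be measures on $(0,\infty)$. Use the variables $t_i=Y_{ii}$ and $R_{ij}=Y_{ij}/\sqrt{t_it_j}$. Polar coordinates for each vector give

$$\mu=\Big[\prod_{i=1}^N\frac{K_M}2\,t_i^{M/2-1}dt_i\Big]\,\nu(dR),$$

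where $\nu$ is the law of the inner products of $N$ independent uniform unit vectors. Multiplication by $\prod_i f_i(t_i)$ thus makes sense for measures: it replaces $dt_i$ by $f_i(dt_i)$. The result describes independent lengths with the prescribed laws, together with independent uniform directions, which is exactly the ensemble (1). So (4) still holds, and with it (6), (7) and (9). Given the lemmas, the derivation is complete.

The exponent $N-j+\frac12$ in (9) is printed as $N-j-\frac12$ in [1], which makes a difference when $N\ge M+2$. This is a slip in the last line there. Equations (28), (43) and (45) of [1] supply the powers $-\frac12$, $1$ and $N-j$, whose sum is our exponent.

The case $M=1$, $N=3$ gives a direct check. Here (9) reads

$$P=f_1f_2f_3\;Y_{22}^{3/2}\,\delta(Y_{11}Y_{22}-Y_{12}^2)\,\delta(Y_{22}Y_{33}-Y_{23}^2)\,\delta(Y_{22}Y_{13}-Y_{12}Y_{23}).$$

Integrating out $Y_{11},Y_{33},Y_{13}$ leaves $f_1f_2f_3$ times $Y_{22}^{-3/2}\,dY_{12}\,dY_{22}\,dY_{23}$. The latter measure equals $2\,dx_1dx_2dx_3$ on the half-space $x_2>0$, so the total mass is one. With the printed exponent the mass would be the mean of $x_2^{-2}$, which is infinite for Gaussian variables.

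The lack of symmetry in (9) reflects only our choice of order and bases, since every choice in (7) describes the same measure. We close with the choice $S_k=[M]$ for all $k$. Dividing the argument of each delta function by $\Delta_{[M]}$ turns (7) into

$$P(Y)=C_M\Big[\prod_{i=1}^Nf_i(Y_{ii})\Big]\,\Delta_{[M]}^{(M-N-1)/2}\prod_{M<j\le k\le N}\delta\!\left(\frac{\Delta_{[M]}(j,k)}{\Delta_{[M]}}\right),$$

for positive definite $Y_{[M]}$. For Gaussian $f_i$ this is the formula of Janik and Nowak [4, Eq. (37)], together with its constant. In every version the $k$th vector brings $k-M$ constraints when $k>M$, for a total of $(N-M)(N-M+1)/2$.

## Appendix

Both lemmas start from the same change of variables. Let the vectors $x_i$, $i\in S$, be linearly independent, with span $E$. Write $x_k=u+z$ with $u\in E$ and $z\perp E$, and put $b=(Y_{ik})_{i\in S}$.

In an orthonormal basis of $E$, the $x_i$ are the columns of a square matrix $V$ with $V^{\mathsf T}V=Y_S$, and $b=V^{\mathsf T}u$. Thus $u\mapsto b$ is a linear bijection whose determinant has absolute value $\Delta_S^{1/2}$. Therefore

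$$dx_k=\Delta_S^{-1/2}\,db\,dz. \tag{10}$$

**Proof of Lemma 1.** Take $S=[k-1]$. Then $z$ ranges over a space of dimension $M-k+1\ge1$. By polar coordinates, the image of $dz$ under $s=z\cdot z$ is

$$\tfrac12K_{M-k+1}\,s^{(M-k-1)/2}\,ds,\qquad s>0 .$$

At fixed $b$ we have $Y_{kk}=u\cdot u+s$, so $ds=dY_{kk}$. Subtracting $u$ from $x_k$ acts on $Y_{[k]}$ by matching row and column operations, and turns it into $\operatorname{diag}(Y_{[k-1]},s)$. Hence $s=\Delta_{[k]}/\Delta_{[k-1]}$, and $s>0$ exactly when $Y_{[k]}$ is positive definite. Substitution in (10) gives the lemma. ∎

**Proof of Lemma 2.** Now $E=\mathbb R^M$, so (10) reads $dx_k=\Delta_S^{-1/2}\,db$. Let $j$ be one of the $k-M$ indices in $[k]\setminus S$. The matrix of inner products has rank at most $M$, so its minor $\Delta_S(j,k)$ of order $M+1$ vanishes. Expansion along the last row gives

$$\Delta_S(j,k)=\Delta_S\,Y_{jk}-c_j ,$$

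where $c_j$ involves only $b$ and the fixed block $Y_{[k-1]}$. Given $b$, the element $Y_{jk}$ therefore equals $c_j/\Delta_S$. By (3), the unit mass at this value is $\Delta_S\,\delta\big(\Delta_S(j,k)\big)\,dY_{jk}$. Multiplying these $k-M$ unit masses by $\Delta_S^{-1/2}\,db$ gives the lemma. ∎
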